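\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\TT{\mathbb T}
\newcommand\one{\mathbf 1}
\newcommand\ee{\mathbf e}
\newcommand\bh{\mathbf h}
\newcommand\rk{\mathrm{rk}\,}

\title{A lattice approach for exact noise in Gaussian Pennington-Worah matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pennington-Worah matrix $h[WX/\sqrt{N_0}]$ behaves like a linear term plus an independent noise, as far as its spectrum or its traffic distribution is concerned. We ask how much true noise it can contain. Let $W$ and $X$ be independent standard Gaussian matrices of proportional sizes $N_1\times N_0$ and $N_0\times N_2$. However small the limiting ratios $N_0/N_1$ and $N_0/N_2$, we construct fixed step activations that turn $WX/\sqrt{N_0}$ into independent matrices of fair signs, up to a vanishing error in total variation. With $K$ jumps per unit length, the largest possible number of such matrices is $(\delta+o(1))\log_2K$ as $K\to\infty$, where $\delta$ is the limiting dimension per entry of the variety of matrices of rank at most $N_0$. The upper bound also holds with variance profiles. When $\delta<1$, or when there are at least two activations, we deduce the optimal exponent for the approximation of Gaussian noise in transport distance, and we show that polynomial activations stay at positive distance from it. The construction relies on the reverse Minkowski and slicing theorems.
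\end{abstract}

Primary 60B20, 15B52, 11H06; Keywords: Nonlinear Random Matrices, Total Variation, Geometry of Numbers

\medskip
{\bf Notations:} We write $[n]=\{1,\dots,n\}$, $\TT=\R/\Z$ and $\ee(t)=e^{2\pi it}$. Functions on $\TT$ are identified with $1$-periodic functions, and $\hat f$ denotes the Fourier coefficients of $f$. The array $h[A]$ is obtained by applying $h$ to each entry of $A$. The variable $\xi$ is a standard Gaussian, $\Phi$ is its distribution function, and $g_0,g_1,\dots$ are the monic Hermite polynomials. The sizes $N_0,N_1,N_2$ have sum $N\to\infty$, and $N_i/N\to\psi_i>0$.

\section{Introduction}

A layer of a random neural network applies a function, called the activation, to each entry of a product of two random matrices. This article is about the amount of independence that this operation can create.

\begin{definition}
Let $W$ and $X$ be real random matrices of sizes $N_1\times N_0$ and $N_0\times N_2$, and put $S=WX/\sqrt{N_0}$. The \emph{Pennington-Worah matrix} with activation $h$ is $Y(h)=h[S]/\sqrt{N_2}$.
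\end{definition}

Pennington and Worah \cite{PW} found the limiting singular value distribution of $Y(h)$ for Gaussian entries, and Benigni and P\'ech\'e \cite{BP} treated general light-tailed entries. P\'ech\'e \cite{Pe} recognized this limit as the one of a multiple of $WX$ plus an independent Gaussian matrix. Dabo and Male \cite{DM}, who call this the \emph{linear plus chaos} phenomenon, allowed variance profiles and described the joint behavior of the noises produced by different activations. The following is a special case of their theorem.

\begin{theorem}[\cite{DM}]\label{Th:DM}
Let $W,X$ be independent standard Gaussian matrices. Let $h_1,\dots,h_k$ be odd polynomials which are orthonormal for the law of $\xi$ and orthogonal to $g_1$. Then $(Y(h_a))_{a\le k}$ has the same limiting traffic distribution as $(Z_a/\sqrt{N_2})_{a\le k}$, where the $Z_a$ are independent standard Gaussian matrices.
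\end{theorem}

The traffic distribution is a family of polynomial observables which contains the mixed moments. For these observables, the single matrix $S$ generates arbitrarily many independent noises, even when its rank is a small fraction of its size. This leads to three questions about the laws of the matrices themselves.
\begin{enumerate}
\item {\bf Reality of the noise.} Can a fixed activation make $h[S]$ indistinguishable, by any test, from a matrix with independent entries? For Gaussian $W$ and $X$ we show that it can, for all $\psi_0,\psi_1,\psi_2>0$.
\item {\bf Number of noises.} How many independent matrices can be obtained in this strict sense? For Gaussian $W,X$ and sign-valued step activations, the answer is logarithmic in the number of jumps. Theorem \ref{MainTh} identifies the leading constant.
\item {\bf Distance to the Gaussian equivalent.} Can the two families of Theorem \ref{Th:DM} be coupled so that their entries are close? They cannot if $k\ge2$ or $\psi_0<\min(\psi_1,\psi_2)$. In these cases Theorem \ref{GaussTh} gives the exponent of the smallest distance that activations of a given variation can reach.
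\end{enumerate}

\section{Hypotheses and definition of exact noise}

\subsection{Matrix model and activations}

The impossibility results hold under the first hypothesis below, which contains the profiled model of \cite{DM}. The constructions use the second one, which is a special case.

\begin{hypothesis}\label{HypGen}
The entries of $W$ and $X$ are jointly independent and centered. Their fourth moments are bounded by a constant that does not depend on $N$.
\end{hypothesis}

\begin{hypothesis}\label{HypGau}
The entries of $W$ and $X$ are independent standard Gaussian variables.
\end{hypothesis}

We abbreviate $d=N_0$, $m=N_1$, $n=N_2$ and $r=\min(d,m,n)$. The $m\times n$ matrices of rank at most $d$ form a variety of dimension $r(m+n-r)$. We set
\[
\delta_N=\frac{r(m+n-r)}{mn},\qquad
\delta=\lim_{N\to\infty}\delta_N=1-\Big(1-\frac{\psi_0}{\psi_1}\Big)_+\Big(1-\frac{\psi_0}{\psi_2}\Big)_+\in(0,1].
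\]
A family of $k$ activations is a map $\bh:\R\to\R^k$, and $\bh[S]$ is the corresponding family of $k$ matrices. Activations never depend on $N$. The space $\R^k$ carries the $\ell^1$ norm.

\begin{definition}
A map on $\R$ is a \emph{step function of complexity at most $K$} if it is locally constant outside a set having at most $K$ points in each interval $[j,j+1]$, $j\in\Z$. We denote by $\mathcal F_k(V)$ the set of maps $\R\to\R^k$ whose total variation on each of these intervals is at most $V$.
\end{definition}

\subsection{Exact and approximate equivalents}

\begin{definition}
For $\bh:\R\to\{\pm1\}^k$, let $\mathrm{TV}_N(\bh)$ be the total variation distance between the law of $\bh[S]$ and the law of $kmn$ independent fair signs. We say that $\bh$ produces \emph{$k$ exact noises} if $\mathrm{TV}_N(\bh)\to0$.
\end{definition}

\begin{definition}
The \emph{transport distance} between two random $m\times n$ arrays with entries in $\R^k$ is the infimum over couplings
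\[
\mathcal W(\mathbf A,\mathbf Z)=\inf\ \E\ \frac1{mn}\sum_{i,j}|\mathbf A(i,j)-\mathbf Z(i,j)|_1 .
\]
A sequence of arrays $\mathbf Z$ is \emph{noisy} if, conditionally on some $\sigma$-field, the vectors $\mathbf Z(i,j)$ are independent and have densities bounded by a constant that does not depend on $N$.
\end{definition}

Independent standard Gaussian matrices form a noisy array. Conditioning on the linear part shows that a linear plus chaos model is noisy too, provided the $k\times k$ covariances of its chaos entries are uniformly bounded below.

\section{Presentation of the results}

\subsection{Statement of the results}

\begin{theorem}\label{MainTh}
\begin{enumerate}
\item Assume Hypothesis \ref{HypGau} and let $0<\alpha<\delta$. For every large enough integer $K$ there is an even periodic step function $\bh:\R\to\{\pm1\}^k$ of complexity at most $K$, with $k=\lfloor\alpha\log_2K\rfloor$, such that
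\[\mathrm{TV}_N(\bh)=O(N^{-1/4}).\]
\item Assume Hypothesis \ref{HypGen}. There is a constant $C$ such that $\mathrm{TV}_N(\bh)\to1$ whenever $\bh:\R\to\{\pm1\}^k$ is a step function of complexity at most $K$, with $K\ge1$ and $k\ge\delta\log_2K+C$.
\end{enumerate}
Under Hypothesis \ref{HypGau}, the largest number of exact noises produced at complexity $K$ is therefore $(\delta+o(1))\log_2K$ as $K\to\infty$.
\end{theorem}

\begin{example}
Take Gaussian matrices with $N_1=N_2=10N_0$, so that $\delta=0.19$. Nine tenths of the singular values of $S$ vanish. Nevertheless, there is a fixed periodic sign function $h$ such that every event has the same probability for $h[S]$ as for a matrix of independent signs, up to $O(N^{-1/4})$. All limit theorems in distribution for sign matrices thus hold for $h[S]$, including those on extreme singular values, local statistics and eigenvectors.
\end{example}

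\begin{theorem}\label{GaussTh}
Let $k>\delta$ be an integer; that is, $k\ge2$, or $k=1$ and $\psi_0<\min(\psi_1,\psi_2)$.
\begin{enumerate}
\item Assume Hypothesis \ref{HypGen} and let $\mathbf Z$ be noisy. There is $c>0$ such that, for all $V\ge1$ and $\bh\in\mathcal F_k(V)$,
\[\liminf_{N\to\infty}\mathcal W(\bh[S],\mathbf Z)\ge c\,V^{-\delta/(k-\delta)}.\]
The left-hand side is also positive for every $\bh$ of locally bounded variation, in particular for polynomials.
\item Assume Hypothesis \ref{HypGau} and let $\mathbf Z$ consist of $k$ independent standard Gaussian matrices. Then, as $V\to\infty$,
\[\inf_{\bh\in\mathcal F_k(V)}\ \limsup_{N\to\infty}\ \mathcal W(\bh[S],\mathbf Z)=V^{-\delta/(k-\delta)+o(1)}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
The first part of Theorem \ref{MainTh} does not extend to general profiles. Suppose that every $\sigma$ in some open interval is the limit of the standard deviations of a sequence of entries of $S$, and that $(h_1,h_2)$ produces two exact noises. By the central limit theorem, $\E f(\sigma\xi)=0$ for all such $\sigma$ and for $f=h_1,h_2,h_1h_2$. By uniqueness of the Laplace transform, these three sign functions are odd almost everywhere, which is impossible.
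\end{remark}

\subsection{Heuristic and comments}

A step function of complexity $K$ reads $S$ with a precision of order $1/K$. At this precision the variety has about $K^{\delta mn}$ distinguishable points, which accounts for the upper bound. The substance of Theorem \ref{MainTh} is that one function, applied to each entry separately, recovers almost all these bits. We use activations $q(\omega t)$, where $q$ is $1$-periodic and $\omega$ is a large constant. There are three difficulties.
\begin{enumerate}
\item The randomness of both factors is needed. Freezing $X$ leaves $md$ parameters and freezing $W$ leaves $nd$. Both numbers are smaller than $\delta_Nmn$ when $d<\min(m,n)$. The Fourier coefficient of the full law of $\omega S$ modulo one at an integer matrix $M$ is $\det(I+4\pi^2\omega^2M^tM/d)^{-d/2}$. So we have to count integer matrices that are nearly of low rank, and we may only lose a factor $C^{mn}$. This is done in Section \ref{Sec:Fourier}.
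\item This loss must then be compensated. In Section \ref{Sec:Construction} we build $q$ so that no centered function of $q$ correlates much with a character. This gains a small constant factor for each entry on which a test function depends.
\item Test functions that depend on few entries do not gain enough. To handle them, we make the first six Hermite coefficients vanish exactly.
\end{enumerate}

\subsection{Latent space graphs and geometry of numbers}

The linear plus chaos principle has been established for further observables, such as outliers \cite{BP2} and training errors \cite{HL}. Those results do not compare the laws of the matrices.

Total variation has been studied for Wishart matrices and random geometric graphs, starting from the threshold $d\gg n^3$ of Bubeck, Ding, Eldan and R\'acz \cite{BDER} and of Jiang and Li \cite{JL}. By Brennan, Bresler and Huang \cite{BBH}, a square Gaussian product $S$ is itself close to a Gaussian matrix when $d\gg n^2$. The closest work to ours is by Bangachev and Bresler \cite{BB}. On the hypercube, they reach $d\approx n^{3/2}$ for even threshold functions of the inner product, and they point out the role of vanishing low Fourier levels. They also match the entropy bound up to a constant factor when the connection rule is a random subset of a group of exponential size. Mao, Wu and Xu \cite{MWX} find the threshold $n^{3/4}$ for fixed smooth kernels bounded away from $0$ and $1$ with nonzero derivative at the origin; there, each edge carries its own independent randomness. In Theorem \ref{MainTh} the rule is a fixed deterministic function of one variable, $d/n$ may tend to any positive number, and the entropy bound is reached with its leading constant.

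Several tools are borrowed. Gaussian sums over lattices as a measure of equidistribution come from Banaszczyk \cite{Ban} and from Micciancio and Regev \cite{MR}. Averaging inverse powers of covolumes of sublattices is in the spirit of Eskin, Margulis and Mozes \cite{EMM}. The second moment computation for one row in Section \ref{Sec:Low} follows Liu and R\'acz \cite{LR}. The counting argument of Section \ref{Sec:Converse} is the one of Alon, Frankl and R\"odl \cite{AFR} for the sign rank.

\section{Fourier coefficients of the product modulo one}\label{Sec:Fourier}

\subsection{Definitions and notations}\label{Sec:Setup}

We assume Hypothesis \ref{HypGau} until the end of Section \ref{Sec:Proof}. After a transposition we have $m\ge n$. After adding a row, which cannot decrease the total variation distance, $m$ is even.

Fix $0<\beta<\delta$. Choose $\tau\in(0,1)$ and an integer $s\ge3$ such that, for large $N$, the integers $d_1=\lfloor(1-\tau)r\rfloor$ and $d_2=d-d_1$ satisfy
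\begin{equation}\label{Eq:d1}
d_1(m+n-d_1)\ge\beta mn,\qquad sd_2\ge N.
\end{equation}
Let $X_1$ consist of the first $d_1$ rows of $X$, and $X_2$ of the others. The construction has three parameters that do not depend on $N$: integers $B\ge2$ and $T\ge1$, and a real number $\omega\ge1$. We put $Q=BT^2$ and $\sigma=\omega Q$, and we require
\begin{equation}\label{Eq:Rate}
Q\le\sigma^\beta,\qquad\text{that is,}\qquad Q\le\omega^{\beta/(1-\beta)}.
\end{equation}
Until the end of Section \ref{Sec:Proof}, the constants $C,c>0$ depend only on $\beta$ and the $\psi_i$, and \emph{not on $B,T,\omega$}. Inequalities are asserted for $N$ above a threshold which may depend on $B,T,\omega$.

For a matrix $G$ with $n$ columns and $z\in\Z^n$, set $a_G(z)=\exp(-2\pi^2\omega^2|Gz|^2/d)$. Given a set $\mathcal G$ of values of $X_1$ and a matrix $M\in\Z^{m\times n}$ with rows $M_i$, set
\[
\phi_1(M)=\E\Big[\one_{\mathcal G}(X_1)\prod_{i\le m}a_{X_1}(M_i)\Big],\qquad
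\phi_2(M)=\E\prod_{i\le m}a_{X_2}(M_i).
\]
Integration in $W$ gives
\begin{equation}\label{Eq:Char}
\E\big[\one_{\mathcal G}(X_1)\,\ee(\omega\,\mathrm{Tr}\,M^tS)\big]=\phi_1(M)\phi_2(M).
\end{equation}
We use the weight $v(\nu)=(1+|\nu|/Q)^{-\frac12-\frac1{4s}}$ on $\Z$. For an integer vector or matrix, $v$ denotes the product of the weights of its entries. The goal of this section is the following estimate.

\begin{proposition}\label{Prop:Energy}
There is a set $\mathcal G$ with $\PP(X_1\notin\mathcal G)\le e^{-cN}$ such that
\[
\sum_{M\in\Z^{m\times n}}v(M)^2\phi_1(M)^2\le C^{mn},\qquad
\sum_{M\in\Z^{m\times n}}\phi_2(M)^s\le2^{mn}.
\]
\end{proposition}

For a Euclidean lattice $\Lambda$, let $\det\Lambda$ be its covolume in its span, with $\det\{0\}=1$, and let $\rho(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2}$. A sublattice $\Lambda'$ is \emph{primitive} if it is the intersection of $\Lambda$ with a subspace. The quotient $\Lambda/\Lambda'$ is then the projection of $\Lambda$ orthogonally to $\Lambda'$. Poisson summation gives the classical inequalities
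\begin{equation}\label{Eq:Poisson}
\begin{gathered}
\sum_{x\in\Lambda}e^{-\pi|x-y|^2}\le\rho(\Lambda),\qquad
\rho(\Lambda)\le\rho(\Lambda')\rho(\Lambda/\Lambda'),\\
\rho(t\Lambda)\le\max(1,t^{-\rk\Lambda})\,\rho(\Lambda),
\end{gathered}
\end{equation}
for every vector $y$ and every $t>0$. A lattice is \emph{stable} if its determinant is $1$ and all its sublattices have determinant at least $1$. We quote three results.
\begin{itemize}
\item[(F1)] Every lattice has a filtration $\{0\}=\Lambda_0\subset\dots\subset\Lambda_l=\Lambda$ by primitive sublattices such that $\Lambda_i/\Lambda_{i-1}$ is $t_i$ times a stable lattice, with $t_1<\dots<t_l$. This is the canonical filtration; see \cite[Section 2]{RS}.
\item[(F2)] The covering radius of a stable lattice of rank $j$ is at most $C\sqrt j$, with $C$ absolute. Indeed, Regev and Stephens-Davidowitz \cite[Section 6]{RS} bound it by $2L_j\sqrt j$, where $L_j$ is the largest isotropic constant of a symmetric convex body of dimension at most $j$. Klartag and Lehec \cite{KL} proved that $\sup_jL_j<\infty$.
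\item[(F3)] If $A$ is an invertible $n\times n$ matrix, $O$ is a Haar orthogonal matrix and $\Lambda\subset\R^n$ has rank $j$, then
\[\E\det(AO\Lambda)^{-n}=|\det A|^{-j}(\det\Lambda)^{-n}.\]
This is the formula of Furstenberg and Tzkoni \cite{FT} for the $n$-th moment of the volume of a random central section of an ellipsoid.
\end{itemize}

\subsection{Three lemmas}

The first lemma is the form taken by the reverse Minkowski theorem once (F2) is available.

\begin{lemma}\label{Lem:RM}
A lattice $\Lambda$ of rank $n$ satisfies $\rho(\Lambda)\le C^n\max_{\Lambda'}(\det\Lambda')^{-1}$, where $\Lambda'$ runs over its primitive sublattices, including $\{0\}$.
\end{lemma}

\begin{proof}
Let $L$ be stable of rank $j$. Its Voronoi cell $P$ has volume $1$, and lies in the ball of radius $C\sqrt j$ by (F2). Pairing $y$ with $-y$, we get
\[
1=\int_P\sum_{y\in L}e^{-\pi|x+y|^2}dx\ge\rho(L)\int_Pe^{-\pi|x|^2}dx\ge\rho(L)\,e^{-\pi C^2j}.
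\]
Now apply \eqref{Eq:Poisson} to the filtration (F1), whose quotients have ranks $j_i$. This gives $\rho(\Lambda)\le C^n\prod_{t_i<1}t_i^{-j_i}$. Since the $t_i$ increase, the product is the inverse determinant of a member of the filtration.
\end{proof}

The next lemma is a crude version, uniform in the dimension, of the count of sublattices by Schmidt \cite{Sch}.

\begin{lemma}\label{Lem:Sub}
Let $\mathcal S$ be the set of nonzero primitive sublattices of $\Z^n$ with determinant at most $Q^n$. Then $\sum_{\Lambda\in\mathcal S}(\det\Lambda)^{-n}\le C^{n^2}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ have rank $j$. Choose $j$ coordinates for which the minor of a basis has the largest absolute value $D$. By the Cauchy-Binet formula, $D\le\det\Lambda$. The projection $L$ of $\Lambda$ on these coordinates has index $D$ in $\Z^j$.

Each of the other $n-j$ coordinates is an integer-valued linear form on $L$, and its coefficients lie in $[-1,1]$ by Cramer's rule. The dual lattice of $L$ is a union of $D$ cosets of $\Z^j$, so there are at most $3^jD$ such forms. These data determine $\Lambda$. The Hermite normal form gives $\sum_L[\Z^j:L]^{-x}=\zeta(x)\zeta(x-1)\cdots\zeta(x-j+1)$ for $x>j$. Hence
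\[
\sum_{\rk\Lambda=j}(\det\Lambda)^{-n-1}\le\binom nj3^{j(n-j)}\,\zeta(2)\cdots\zeta(j+1)\le C^{n^2}.
\]
Sum over $j$, and use that $\det\Lambda\le Q^n\le2^{n^2}$ on $\mathcal S$ for large $N$.
\end{proof}

For fixed sizes, the exponent $d_1(2n-d_1)$ below appears in the work of Aoyagi and Watanabe \cite{AW}. We need the dependence of the constant on $n$.

\begin{lemma}\label{Lem:Wishart}
If $G$ is a $2d_1\times n$ standard Gaussian matrix, then
\[\E\det(I+\sigma^2G^tG/d)^{-n/2}\le C^{n^2}\sigma^{-d_1(2n-d_1)}.\]
\end{lemma}

\begin{proof}
Put $a=\min(2d_1,n)$ and $b=\max(2d_1,n)$. The nonzero eigenvalues $\lambda_1>\dots>\lambda_a$ of $G^tG/d$ have the Wishart density
\[
\frac{\pi^{a/2}(d/2)^{ab/2}}{\prod_{i\le a}\Gamma(\frac{a+1-i}2)\Gamma(\frac{b+1-i}2)}\ \prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{\frac{b-a-1}2}e^{-d\lambda_i/2}.
\]
By Stirling's formula, $C^{-n}\le\Gamma(x)(2/d)^x\le C^n$ for $\frac12\le x\le2N$. The prefactor is thus at most $C^{n^2}$. Bound $\lambda_i-\lambda_j$ by $\lambda_i$. The power of $\lambda_i$ becomes $y_i-\frac12$, where $y_i=\frac n2+d_1-i\ge0$.

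With $x_i=\min(\frac n2,y_i)$, we have $(1+\sigma^2\lambda_i)^{-n/2}\le(\sigma^2\lambda_i)^{-x_i}$. Integrating each $\lambda_i$ over $(0,\infty)$ bounds the expectation by $C^{n^2}\sigma^{-2\sum x_i}$. Since $a-d_1$ equals $d_1$ or $n-d_1$,
\[
2\sum_ix_i=nd_1+\sum_{l=1}^{a-d_1}(n-2l)=d_1(2n-d_1)-(a-d_1).
\]
The factor $\sigma^{a-d_1}$ is at most $2^{n^2}$ for large $N$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Energy}}

Set $A_G=(Q^{-2}I+2\pi\omega^2G^tG/d)^{1/2}$, so that
\[
e^{-\pi|A_Gz|^2}=e^{-\pi|z|^2/Q^2}a_G(z),\qquad
\det A_G=Q^{-n}\det(I+2\pi\sigma^2G^tG/d)^{1/2}.
\]

{\it The set $\mathcal G$.} The law of $X_1$ is invariant under right rotations. By (F3) and Lemma \ref{Lem:Sub},
\[\E\sum_{\Lambda\in\mathcal S}(\det A_{X_1})^{\rk\Lambda}\det(A_{X_1}\Lambda)^{-n}\le C^{n^2}.\]
With probability at least $1-e^{-n^2}$, each term is therefore at most $(eC)^{n^2}$. Since $d_1\le(1-\tau)n$, the smallest singular value of $X_1$ is at least $c\sqrt d$ with probability $1-e^{-cN}$ \cite{DS}. In that case $\det A_{X_1}\ge Q^{-n}(c\sigma)^{d_1}$. Let $\mathcal G$ be the set where both events occur. On $\mathcal G$,
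\begin{equation}\label{Eq:Good}
\det(A_{X_1}\Lambda)\ge C^{-n}\big(\sigma^{d_1/n}/Q\big)^{\rk\Lambda}\qquad\text{for all }\Lambda\in\mathcal S.
\end{equation}

{\it The first sum.} Let $G$ be obtained by stacking $X_1$ and an independent copy of $X_1$. Expanding the square gives
\[
\sum_Mv(M)^2\phi_1(M)^2\le\E\Big[\one_{\mathcal G}(X_1)\Big(\sum_{z\in\Z^n}v(z)^2a_G(z)\Big)^m\Big].
\]
We have $v(\nu)^2\le\sum_{y\in\Z}c_ye^{-\pi(\nu/Q-y)^2}$ with the summable coefficients $c_y=C(1+|y|)^{-1-1/(2s)}$, as one sees by keeping the integer $y$ nearest to $\nu/Q$. Insert this bound in each coordinate. Then remove the shifts by \eqref{Eq:Poisson}, applied to the lattice of the vectors $(z/Q,\omega\sqrt{2\pi/d}\,Gz)$. The inner sum is thus at most $C^n\rho(A_G\Z^n)$.

Since $A_G\succeq Q^{-1}I$, every primitive $\Lambda\subset\Z^n$ with $\det(A_G\Lambda)<1$ belongs to $\mathcal S$. Lemma \ref{Lem:RM} now gives
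\begin{equation}\label{Eq:SumSub}
\sum_Mv(M)^2\phi_1(M)^2\le C^{mn}\Big(1+\sum_{\Lambda\in\mathcal S}\E\big[\one_{\mathcal G}(X_1)\det(A_G\Lambda)^{-m}\big]\Big).
\end{equation}
Let $\Lambda\in\mathcal S$ have rank $j$, and split the exponent as $m=(m-n)+n$. As $A_G^2\succeq A_{X_1}^2$, the bound \eqref{Eq:Good} shows that on $\mathcal G$
\[\det(A_G\Lambda)^{-(m-n)}\le C^{mn}\big(Q\sigma^{-d_1/n}\big)^{j(m-n)}.\]
By (F3), Jensen's inequality and Lemma \ref{Lem:Wishart},
\[
\E\det(A_G\Lambda)^{-n}\le\frac{\big(\E(\det A_G)^{-n}\big)^{j/n}}{(\det\Lambda)^{n}}
\le\frac{C^{n^2}\big(Q^n\sigma^{-d_1(2n-d_1)/n}\big)^j}{(\det\Lambda)^{n}}.
\]
The term of $\Lambda$ in \eqref{Eq:SumSub} is hence at most
\[C^{mn}\,(\det\Lambda)^{-n}\Big(Q\,\sigma^{-\frac{d_1(m+n-d_1)}{mn}}\Big)^{jm}.\]
This is where the dimension of the variety enters: the last factor is at most $1$ by \eqref{Eq:d1} and \eqref{Eq:Rate}. Lemma \ref{Lem:Sub} completes the bound.

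{\it The second sum.} Now let $G$ be obtained by stacking $s$ independent copies of $X_2$. As $\omega\ge1$, we have $\sum_M\phi_2(M)^s\le\E\,\rho(G\Z^n/\sqrt d)^m$. The Gram-Schmidt lengths $b_1,\dots,b_n$ of the columns of $G/\sqrt d$ are independent. Each $db_j^2$ is a chi-square variable with $D_j=sd_2-j+1\ge m+d$ degrees of freedom, so
\[\E\, b_j^{-m}=\frac{d^{m/2}}{(D_j-2)(D_j-4)\cdots(D_j-m)}\le1.\]
By \eqref{Eq:Poisson}, $\rho(G\Z^n/\sqrt d)\le\prod_j\rho(b_j\Z)\le\prod_j(1+b_j^{-1})$. Each factor has $L^m$ norm at most $2$, and the result follows by independence.\qed

\section{Construction of the activation}\label{Sec:Construction}

Equip $[B]$ with the uniform probability measure. Let $\mathcal H\subset L^2([B])$ be the space of complex functions of mean zero, and let $\|\cdot\|$ be its norm.

\subsection{A corrected chirp}

\begin{lemma}\label{Lem:q}
Suppose that $\omega$ exceeds an absolute constant and that $Q\le e^\omega$. There is an even step function $q:\TT\to[B]$ with the following properties.
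\begin{enumerate}
\item[(a)] It jumps only between consecutive values, and exactly $20T(T+1)$ times between $b$ and $b+1$ for each $b<B$. Each level set has length at most $2/B$.
\item[(b)] $\E[F(q(\omega\xi))g_j(\xi)]=0$ for all $F\in\mathcal H$ and $0\le j\le5$.
\item[(c)] $\sup_\nu|\widehat{F\circ q}(\nu)|\le CT^{-1/4}\|F\|$ for all $F\in\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it The chirp.} Let $\Delta(x)=2\,\mathrm{dist}(x,\Z)$. Divide $[0,1]$ into $2T$ equal cells, labeled $1,2,\dots,T,T,\dots,2,1$. On a cell with label $j$ and affine coordinate $x\in[0,1]$, put $u_1=\Delta(jx)$. Extend $u_1$ periodically and set $u(t)=u_1(10t)$.

The function $u$ is even and $40T^2$-Lipschitz, and it sends the Lebesgue measure to the uniform measure on $[0,1]$. All its local extrema equal $0$ or $1$, and it crosses each intermediate level $20T(T+1)$ times on $\TT$. So $q_0=\max(1,\lceil Bu\rceil)$ satisfies (a). Its level sets have length $1/B$, and its jumps are at least $1/(40Q)$ apart.

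Let $F\in\mathcal H$, and expand $F(\lceil B\Delta(x)\rceil)=\sum_{l\ne0}c_l\ee(lx)$ in $L^2$, where $\sum|c_l|^2=\|F\|^2$. The coefficients of $F\circ q_0$ vanish outside $10\Z$. Put $\varphi_{j,l}=\min(1,|jl-\frac\nu{2T}|^{-1})$. Integrating cell by cell,
\[|\widehat{F\circ q_0}(10\nu)|\le\sum_{l\ne0}|c_l|\ \frac1T\sum_{j\le T}\varphi_{j,l}.\]
When one of $j$ and $l\neq0$ is fixed, the integers $jl$ are distinct. Hence $\sum_{j\le T}\varphi_{j,l}^{1/2}\le C\sqrt T$ and $\sum_{l}\varphi_{j,l}^{3/2}\le C$, so that
\[
\sum_{l\ne0}\Big(\sum_{j\le T}\varphi_{j,l}\Big)^2\le\sum_{l\neq0}\Big(\sum_{j\le T}\varphi_{j,l}^{1/2}\Big)\Big(\sum_{j\le T}\varphi_{j,l}^{3/2}\Big)\le CT^{3/2}.
\]
The Cauchy-Schwarz inequality in $l$ proves (c) for $q_0$.

{\it The correction.} For a bounded function $f$ on $\TT$,
\[
\E[f(\omega\xi)g_j(\xi)]=\int_\TT f(t)\sum_{\nu\in\Z}(-2\pi i\omega\nu)^je^{-2\pi^2\omega^2\nu^2}\ee(\nu t)\,dt .
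\]
Let $p_0,p_1,p_2$ be the series $\sum_\nu P(\nu)e^{-2\pi^2\omega^2\nu^2}\ee(\nu t)$, with $P(\nu)$ equal respectively to
\[1,\qquad\tfrac12e^{2\pi^2\omega^2}\nu^2,\qquad\tfrac1{24}e^{8\pi^2\omega^2}\nu^2(\nu^2-1).\]
Then $p_j(t)=\cos(2\pi jt)+O(e^{-\omega^2})$ uniformly in $t$. For an even $q$, the odd orders in (b) are automatic. The even orders follow from
\begin{equation}\label{Eq:Moments}
\int_{\{q\le b\}}(p_0,p_1,p_2)=(b/B,0,0),\qquad1\le b<B.
\end{equation}
Since $q_0$ has period $1/10$, it satisfies \eqref{Eq:Moments} up to $O(e^{-\omega^2})$.

Fix $b$. Choose $t_0\in(0,\frac1{10})$ with $u(t_0)=b/B$, and put $t_i=t_0+i/10$ for $i=1,2,3$. Moving the jumps $\pm t_i$ to $\pm(t_i+\epsilon_i)$ changes the integral of $p_j$ by $2\sum_i\int_{t_i}^{t_i+\epsilon_i}p_j$, up to a sign that does not depend on $j$. The differential of this map of $\epsilon\in\R^3$ is $2(\cos2\pi jt_i)_{j,i}+O(|\epsilon|+e^{-\omega^2})$.

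The three numbers $\cos2\pi t_i$ are separated by an absolute constant. By the Vandermonde formula, the matrix $(\cos2\pi jt_i)_{j,i}$ has a uniformly bounded inverse. The contraction principle then gives $\epsilon=O(e^{-\omega^2})$ for which \eqref{Eq:Moments} holds at the level $b$.

These displacements are much smaller than $1/(40Q)$. The jumps therefore keep their order, and the corrections for different $b$ do not interfere. Let $q$ be the resulting function, which takes the lower value at each jump. It satisfies (a) and (b). It differs from $q_0$ on a set of length $O(Be^{-\omega^2})$, and $\sup|F|\le\sqrt B\|F\|$. Since $B^{3/2}e^{-\omega^2}\le T^{-1/4}$, it also satisfies (c).
\end{proof}

\subsection{A weighted estimate}

Define $p>2$ by $\frac1p+\frac12+\frac1s=1$.

\begin{lemma}\label{Lem:Gain}
Let $E$ be a finite set, let $F\in\mathcal H^{\otimes E}$, and let $f$ be the function $(t_e)_{e\in E}\mapsto F((q(t_e))_{e\in E})$ on $\TT^E$. Then
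\[\|\hat f/v\|_{\ell^p(\Z^E)}\le\varepsilon^{|E|}\|F\|,\qquad\text{where }\varepsilon=CT^{-1/(8s)}.\]
\end{lemma}

\begin{proof}
Suppose first that $|E|=1$ and $\|F\|=1$. By (a), $\|f\|_2^2\le2$ and the total variation of $f$ is at most $CQ$. Thus $|\hat f(\nu)|\le CQ/|\nu|$. Each level set has at most $CT^2$ endpoints, so
\[
\|f(\cdot+t)-f\|_2^2\le2\sum_b|F(b)|^2\,\|\one_{q=b}(\cdot+t)-\one_{q=b}\|_2^2\le CQ|t|.
\]
Averaging over $t\in[0,1/R]$ and using Parseval's identity gives $\sum_{|\nu|\ge R}|\hat f(\nu)|^2\le CQ/R$.

Consider the shell $2^j\le1+|\nu|/Q<2^{j+1}$, for $j\ge0$. On it, the $\ell^2$ norm of $\hat f$ is at most $C2^{-j/2}$. By (c), its $\ell^\infty$ norm is at most $C\min(T^{-1/4},2^{-j})\le CT^{-1/16}2^{-3j/4}$. Its $\ell^p$ norm is therefore at most
\[
C\big(2^{-j/2}\big)^{1-\frac2s}\big(T^{-1/16}2^{-3j/4}\big)^{\frac2s}=CT^{-\frac1{8s}}\,2^{-j(\frac12+\frac1{2s})}.
\]
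Dividing by $v$ and summing over $j$ proves the case $|E|=1$.

The general case is the usual tensorization \cite{Bec}. Let $U,U'$ map Hilbert spaces to $\ell^p$ spaces, and let $F=\sum_ie_i\otimes F_i$ with $(e_i)$ orthonormal. By the triangle inequality in $\ell^{p/2}$,
\[
\|(U\otimes U')F\|_p^2\le\|U\|^2\Big\|\sum_i|U'F_i|^2\Big\|_{p/2}\le\|U\|^2\|U'\|^2\|F\|^2.\qedhere
\]
\end{proof}

\section{Proof of the existence of exact noises}\label{Sec:Proof}

\begin{proposition}\label{Prop:Exact}
For each $0<\beta<\delta$ there are $T$ and $\omega_0$ with the following property. If $\omega\ge\omega_0$ and $B\ge2$ satisfy \eqref{Eq:Rate}, then the law of $q[\omega S]$ is within $O(N^{-1/4})$ of the uniform law on $[B]^{m\times n}$ in total variation.
\end{proposition}

For large $\omega_0$, condition \eqref{Eq:Rate} implies $Q\le e^\omega$, so Lemma \ref{Lem:q} applies.

\subsection{Decomposition of the likelihood ratio}

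Given $X$, the rows of $q[\omega S]$ are independent with a common law. Let $\ell_X$ be its density with respect to the uniform law on $[B]^n$. We decompose it as $\ell_X=\sum_{J\subset[n]}\ell_X^J$ along the orthogonal sum $L^2([B]^n)=\bigoplus_J\mathcal H^{\otimes J}$. Note that $\ell_X^\emptyset=1$. For an independent copy $X'$ of $X$, put
\[\Theta_J=\langle\ell_X^J,\ell_{X'}^J\rangle,\qquad\text{so that}\qquad\langle\ell_X,\ell_{X'}\rangle=1+\sum_{J\ne\emptyset}\Theta_J.\]
Fix $\gamma\in(0,1)$ such that $\gamma n\beta/(1-\beta)\le d/4$ for large $N$. By \eqref{Eq:Rate}, we have $B^{\gamma n}\le\omega^{d/4}$. The sets $J$ are treated differently below and above the size $\gamma n$.

\subsection{Focus on small sets}\label{Sec:Low}

\begin{lemma}\label{Lem:Low}
If $\omega_0$ is large enough, then $\Xi(X)=\sum_{1\le|J|\le\gamma n}\|\ell_X^J\|^2$ satisfies $\E\,\Xi(X)\le CN^{-2}$.
\end{lemma}

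\begin{proof}
Let $(F_i)$ be a real orthonormal basis of $\mathcal H$, and set
\[H(t,t')=\sum_iF_i(q(t))F_i(q(t'))=B\,\one_{q(t)=q(t')}-1.\]
Let $w,w'$ be independent standard Gaussian vectors of $\R^d$, and let $x_j$ be the columns of $X$. Then
\[\|\ell_X^J\|^2=\E_{w,w'}\prod_{j\in J}H\Big(\frac{\omega\langle w,x_j\rangle}{\sqrt d},\frac{\omega\langle w',x_j\rangle}{\sqrt d}\Big).\]
Integrating first in $X$ gives $\E\|\ell_X^J\|^2=\E\,\kappa(\Sigma)^{|J|}$. Here $\Sigma$ is the Gram matrix of $(w,w')/\sqrt d$, and $\kappa(\Sigma)=\E H(\omega y,\omega y')$ for a centered Gaussian pair $(y,y')$ of covariance $\Sigma$. In terms of Fourier coefficients,
\[\kappa(\Sigma)=\sum_{z\in\Z^2}\hat H(z)e^{-2\pi^2\omega^2z^t\Sigma z},\qquad|\hat H(z)|\le\|H\|_{L^1(\TT^2)}\le3.\]
On the convex set $\mathcal C=\{\Sigma\succeq I/\omega\}$, the function $\kappa-\hat H(0)$ and its derivatives of order at most $6$ are bounded by $C\sum_{z\ne0}(\omega|z|)^{12}e^{-2\pi^2\omega|z|^2}$. This tends to $0$ as $\omega\to\infty$.

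By the heat equation, a partial derivative of $\kappa$ of order $i$ at $\Sigma=I$ is a multiple of $\E[H(\omega\xi,\omega\xi')g_a(\xi)g_b(\xi')]$. Here $a+b=2i$ and $\xi'$ is an independent copy of $\xi$. For $0\le i\le5$ we have $\min(a,b)\le5$, so this vanishes by Lemma \ref{Lem:q}(b). Put $U=\min(1,\|\Sigma-I\|)$. Taylor's formula gives $|\kappa(\Sigma)|\le\eta U^6$ on $\mathcal C$, where $\eta$ depends only on $\omega$ and tends to $0$ as $\omega\to\infty$.

Outside $\mathcal C$ we use $|\kappa|\le B$. Since $(1+x)^n-1\le nxe^{nx}$ for $x\ge0$,
\[\E\,\Xi(X)\le\eta n\,\E\big[U^6e^{\eta nU^2}\big]+2^n\omega^{d/4}\,\PP(\Sigma\notin\mathcal C).\]
Bernstein's inequality gives $\PP(U\ge t)\le Ce^{-cdt^2}$. For small $\eta$, the first term is thus at most $Cnd^{-3}$.

If $\Sigma\notin\mathcal C$, one diagonal entry of $\Sigma^{-1}$ exceeds $\omega/2$. Each of these entries has the law of $d/\chi^2_{d-1}$, so $\PP(\Sigma\notin\mathcal C)\le2(C/\omega)^{(d-1)/2}$. The second term is at most $e^{-N}$ when $\omega_0$ is large.
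\end{proof}

\subsection{Focus on large sets}

\begin{lemma}\label{Lem:High}
If $T$ is large enough in terms of $\beta$ and the $\psi_i$, then
\[\sum_{|J|>\gamma n}\big\|\one_{\mathcal G}(X_1)\one_{\mathcal G}(X_1')\,\Theta_J\big\|_{L^m}\le e^{-n}.\]
\end{lemma}

\begin{proof}
Since $m$ is even, the $m$-th power of the term indexed by $J$ equals $\|\Psi_J\|^2$, where
\[\Psi_J=\E\big[\one_{\mathcal G}(X_1)(\ell_X^J)^{\otimes m}\big]\in\mathcal H^{\otimes([m]\times J)}.\]
Let $F$ be a unit vector of this space. Let $f$ be the associated function of Lemma \ref{Lem:Gain}, viewed on $\TT^{m\times n}$; its weighted norm is unchanged because $v(0)=1$. Then $\langle F,\Psi_J\rangle=\E[\one_{\mathcal G}(X_1)f(\omega S)]$.

The function $f$ is bounded, and it is almost surely continuous at $\omega S$. So we may convolve it with the heat kernel, expand it in Fourier series, apply \eqref{Eq:Char}, and let the time tend to $0$. With H\"older's inequality, this gives
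\[
|\langle F,\Psi_J\rangle|\le\sum_M|\hat f(M)|\,\phi_1(M)\phi_2(M)\le\|\hat f/v\|_p\,\|v\phi_1\|_2\,\|\phi_2\|_s .
\]
By Lemma \ref{Lem:Gain} and Proposition \ref{Prop:Energy}, $\|\Psi_J\|\le\varepsilon^{m|J|}C^{mn}$. For $\varepsilon\le1$, the sum in the statement is then at most $(2C^2\varepsilon^{2\gamma})^n$. Neither $C$ nor $\gamma$ depends on $T$, and $\varepsilon\to0$ as $T\to\infty$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{Prop:Exact}]
Let $\mathcal E$ be the set of $X$ such that $X_1\in\mathcal G$ and $\Xi(X)\le N^{-3/2}$. By Proposition \ref{Prop:Energy} and Lemma \ref{Lem:Low}, $\PP(X\notin\mathcal E)=O(N^{-1/2})$. For $X,X'\in\mathcal E$, the Cauchy-Schwarz inequality gives $\sum_{1\le|J|\le\gamma n}|\Theta_J|\le N^{-3/2}$.

Put $\mathcal L=\E[\one_{\mathcal E}(X)\,\ell_X^{\otimes m}]$. By the triangle inequality in $L^m$ and Lemma \ref{Lem:High},
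\[
\|\mathcal L\|^2=\E\big[\one_{\mathcal E}(X)\one_{\mathcal E}(X')\langle\ell_X,\ell_{X'}\rangle^m\big]\le\big(1+N^{-3/2}+e^{-n}\big)^m=1+O(N^{-1/2}).
\]
The mean of $\mathcal L$ is $\PP(X\in\mathcal E)$, so $\|\mathcal L-1\|^2=O(N^{-1/2})$. Finally, the density of $q[\omega S]$ is at distance $\PP(X\notin\mathcal E)$ from $\mathcal L$ in $L^1$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{MainTh}]
Choose $\beta\in(\alpha,\delta)$, and $T$ as in Proposition \ref{Prop:Exact}. Take $B=2^k\le K^\alpha$ and $\omega=Q^{(1-\beta)/\beta}$, which exceeds $\omega_0$ for large $K$. Identify $[B]$ with $\{\pm1\}^k$ and set $\bh(t)=q(\omega t)$. Then $\mathrm{TV}_N(\bh)=O(N^{-1/4})$. By Lemma \ref{Lem:q}(a), the complexity of $\bh$ is at most
\[40Q(\omega+1)\le80\,Q^{1/\beta}\le80\,T^{2/\beta}K^{\alpha/\beta},\]
which is less than $K$ for large $K$.
\end{proof}

\section{Optimality and Gaussian equivalents}\label{Sec:Converse}

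In this section, constants may depend on the moment bound of Hypothesis \ref{HypGen}. In the proof of Theorem \ref{GaussTh}, they may also depend on $k$, on the $\psi_i$ and on the density bound of $\mathbf Z$.

\subsection{Counting the outputs}

Under Hypothesis \ref{HypGen}, the entries of $S$ have bounded fourth moments. Two entries that share neither a row nor a column are independent. By Chebyshev's inequality, there is a constant $R$ such that $\PP(S\in\mathcal V)\to1$, where
\[\mathcal V=\Big\{A\in\R^{m\times n}:\ \mathrm{rank}\,A\le r,\ \sum_{i,j}A(i,j)^2\le R^2mn\Big\}.\]
We use Warren's theorem \cite{War} in the form given in \cite{Alon}: if $P\ge D$, then $P$ real polynomials of degree at most $2$ in $D$ variables have at most $(16eP/D)^D$ sign patterns in $\{-,0,+\}^P$.

\begin{lemma}\label{Lem:Count}
If $\bh$ is a step function of complexity at most $K$, with $K\geq1$, then $\{\bh[A]:A\in\mathcal V\}$ has at most $(CK^{\delta_N})^{mn}$ elements, where $C$ depends only on $R$.
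\end{lemma}

\begin{proof}
The matrix of the integer parts of $A$ has $\ell^1$ norm at most $(R+1)mn$, which leaves $C^{mn}$ possibilities. There are at most $2^m$ choices for a set of $r$ rows spanning the row space of $A$. Fix both.

The entries of $A$ are then polynomials of degree at most $2$ in $D=r(m+n-r)$ variables: the entries of these rows, and the coefficients expressing the other rows. The array $\bh[A]$ is determined by the signs of at most $Kmn$ polynomials $A(i,j)-t$, where $t$ runs over the jumps in the relevant unit interval. Warren's theorem gives at most $(16eKmn/D)^D\le C^{mn}K^D$ patterns.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{MainTh}]
The set of Lemma \ref{Lem:Count} contains $\bh[S]$ with probability tending to $1$. Its uniform measure is at most $(CK^{\delta_N}2^{-k})^{mn}$. This tends to $0$ if $k\ge\delta\log_2K+\log_2(2C)$.
\end{proof}

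\subsection{Lower bound on the transport distance}

\begin{proof}[Proof of the first part of Theorem \ref{GaussTh}]
Let $\bh\in\mathcal F_k(V)$, and suppose that $\mathcal W(\bh[S],\mathbf Z)<\epsilon\le1$ for infinitely many $N$. Cut each unit interval where the cumulated variation of $\bh$ passes a multiple of $\epsilon$. This gives a step function $\bh_\epsilon$ of complexity at most $4V/\epsilon$, uniformly within $\epsilon$ of $\bh$.

By Markov's inequality, with probability at least $\frac12-o(1)$, the array $\mathbf Z$ lies within $\ell^1$ distance $3\epsilon mn$ of $\{\bh_\epsilon[A]:A\in\mathcal V\}$. An $\ell^1$ ball of this radius in dimension $kmn$ has volume at most $(C\epsilon)^{kmn}$. Since $\mathbf Z$ is noisy, Lemma \ref{Lem:Count} gives
\begin{equation}\label{Eq:Volume}
\tfrac12-o(1)\le\big(C(V/\epsilon)^{\delta_N}\epsilon^k\big)^{mn}.
\end{equation}
Hence $\epsilon^{k-\delta}\ge cV^{-\delta}$, which is the announced bound.

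Now let $\bh$ have locally bounded variation. Choose an integer $t$ such that $k'=k(1-R^2/t^2)>\delta$. On $[-t,t]$, the map $\bh$ agrees with an element of some $\mathcal F_k(V)$. When $S\in\mathcal V$, at least $(1-R^2/t^2)mn$ of its entries lie in $[-t,t]$. Repeat the argument on these entries only, with a union bound over the $2^{mn}$ possible sets of positions. We obtain \eqref{Eq:Volume} with $k'$ in place of $k$, and this again bounds $\epsilon$ from below.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of the second part of Theorem \ref{GaussTh}]
The lower bound is the first part. For the upper bound, fix $0<\beta<\delta$ and $T$ as in Proposition \ref{Prop:Exact}; constants now also depend on $\beta$. For a large integer $l$, take $B=l^k$ and $\omega=Q^{(1-\beta)/\beta}$.

Put $\theta_i=\Phi^{-1}((i-\frac12)/l)$ for $i\in[l]$, so that $|\theta_i|\le C\sqrt{\log l}$. Enumerate the grid $\{\theta_1,\dots,\theta_l\}^k$ as $\Gamma(1),\dots,\Gamma(B)$ in snake order. Each coordinate then sweeps its range monotonically at most $l^{k-1}$ times, so the path has length at most $Cl^{k-1}\sqrt{\log l}$. By Lemma \ref{Lem:q}(a), the map $\bh(t)=\Gamma(q(\omega t))$ belongs to $\mathcal F_k(V_l)$, with
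\[V_l=C\,l^{k/\beta-1}\sqrt{\log l}.\]

By Proposition \ref{Prop:Exact}, the array $\bh[S]$ can be coupled to agree, with probability tending to $1$, with $kmn$ independent copies of $\theta_{\lceil l\Phi(\xi)\rceil}$. Moreover,
\[\E\big|\xi-\theta_{\lceil l\Phi(\xi)\rceil}\big|\le C\sqrt{\log l}\,/\,l.\]
Indeed, each quantile cell has probability $1/l$, the bounded cells have total length $O(\sqrt{\log l})$, and the two unbounded cells contribute $O(\sqrt{\log l}/l)$. Since $\bh$ is bounded, we get $\limsup_N\mathcal W(\bh[S],\mathbf Z)\le C\sqrt{\log l}/l$.

Taking the largest $l$ with $V_l\le V$ gives the bound $V^{-\beta/(k-\beta)+o(1)}$. We conclude by letting $\beta$ increase to $\delta$.
\end{proof}

\end{document}
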